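# The Number of Neurons Needed to Represent Random Forests and Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known translations of a random forest or a binary decision diagram (BDD) with $n$ nodes into a neural network use a number of neurons linear in $n$. We ask how many neurons are really needed, and answer up to logarithmic factors for Boolean features in any dimension and rectified linear unit (ReLU) networks with skip connections. For forests of $T$ trees, the answer is $\sqrt n+T$. Thus, about $\sqrt n$ unrelated trees cost hardly more than one tree of the same total size, although translating them separately can require order $n^{3/4}$ neurons. The saving comes from evaluating all trees together by the Chinese remainder theorem. If the network is limited to depth $L\ge3$, the answer becomes $n/L+\sqrt n+T$. For BDDs of depth $D$, we show that no such sharing is possible: the answer is $\sqrt{nD}$, however deep the network is. The lower bounds hold for arbitrary real weights and every fixed piecewise linear activation function.

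## 1 Introduction

One way to compare two learning models is to measure how large one must be in order to reproduce the other. Kumano and Akutsu (2022) made this comparison for random forests, BDDs, and neural networks, with the number of nodes as the measure. They showed that a forest or BDD with $n$ nodes has an equivalent network with $O(n)$ nodes. Separately, they showed that the number of trees is a resource of its own: a forest can become exponentially larger when it must use few trees.

These two results suggest a question. The linear bound is the same for one tree, for many trees, and for a BDD, although the three models differ greatly in power. Does the smallest equivalent network reflect the difference? In particular, what does an additional tree cost in neurons?

There is a natural guess. We will see that a tree with $s$ nodes costs $\Theta(\sqrt s)$ neurons in the worst case. Hence, $T$ trees with $n/T$ nodes each cost $\Theta(\sqrt{nT})$ when translated one at a time, and trees on disjoint variables seem to have no work to share. This guess is wrong for forests. However, the corresponding guess for the $D$ levels of a BDD is right. Table 1 gives the results.

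Table 1: Worst-Case Number of ReLU Neurons for a Model with $n$ Nodes on Boolean Features.

| Model | Previous upper bound | Upper bound | Lower bound |
|---|---|---|---|
| Decision tree | $O(n)$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| Forest of $T$ trees | $O(n)$ | $O(\sqrt n\log n+T\log^2 n)$ | $\Omega(\sqrt n+T)$ |
| BDD of depth $D$ | $O(n)$ | $O(\sqrt{nD})$ | $\Omega(\sqrt{nD}/\log^{3/2}n)$ |

For example, a forest of $\sqrt n$ balanced trees and a BDD of depth $\sqrt n$ both make about $\sqrt n$ tests per input. Up to logarithmic factors, the former always needs at most $n^{1/2}$ neurons, whereas the latter can need $n^{3/4}$.

Sections 2 and 3 contain related work and definitions. Section 4 proves the upper bounds, including versions for limited network depth and for integer features. Section 5 proves the lower bound for forests, and section 6 proves the lower bound for BDDs. The main contributions are the upper bound for forests (theorem 3) and the lower bound for BDDs (theorem 7). To our knowledge, both are new.

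## 2 Related Work

The translations of Sethi (1990), Biau, Scornet, and Welbl (2019), and Kumano and Akutsu (2022) assign neurons to individual splits and leaves. Massiceti, Krull, Brachmann, Rother, and Torr (2017) reduced the number of connections by splitting trees into subtrees. Reinders and Rosenhahn (2019) trained small networks to imitate forests, without exact equivalence. We know of no earlier exact translation of general forests with a sublinear number of neurons. The trade-off between trees and nodes within the class of forests was studied further by Akutsu, Melkman, and Takasu (2023).

Square-root savings are familiar from memorization. ReLU networks can fit $M$ labeled points with about $\sqrt M$ neurons (Yun, Sra, & Jadbabaie, 2019), and even with about $\sqrt M$ parameters if the points are separated (Vardi, Yehudai, & Shamir, 2022). The latter result uses the bit extraction method of Bartlett, Maiorov, and Meir (1998). Our lemma 2 adapts these ideas. Memorization does not by itself handle forests, since a forest can divide its domain into exponentially many regions.

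That several instances of a function can be cheaper together than apart was shown for Boolean circuits by Uhlig (1974). Holmgren and Rothblum (2024) showed that many entries of an input array can be selected by a Boolean circuit of size linear in the length of the array. We need size close to the square root of that length. For this, we combine memory access by sorting (Nassimi & Sahni, 1981) with Chinese remainder packing, a device also used in homomorphic encryption (Smart & Vercauteren, 2014).

Two lower bound methods apply to networks of unrestricted depth. One counts sign patterns (Goldberg & Jerrum, 1995; Bartlett, Harvey, Liaw, & Mehrabian, 2019) and was applied to explicit functions by Koiran (1996). The other uses communication complexity (Gröger & Turán, 1991; Vardi, Reichman, Pitassi, & Shamir, 2021). Section 5 is an application of these two methods. For BDDs, their direct use gives $\Omega(\sqrt n)$ and $\Omega(D)$, respectively, and $\sqrt{nD}$ can exceed both by a factor of $n^{1/4}$. We close this gap by using sign patterns to reduce the number of rounds of a protocol. This step is related to the bound on one-way communication by VC dimension (Kremer, Nisan, & Ron, 1999). The hard function is a form of pointer chasing (Nisan & Wigderson, 1993), and we analyze it with the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi (2021).

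## 3 Definitions

Logarithms are to base 2, and $[P]$ is 1 if the statement $P$ holds and 0 otherwise. The number of classes is a fixed constant. The input domain is $\{0,1\}^d$, except in theorem 4, where it is a finite integer grid. None of our bounds depends on $d$.

### 3.1 Tree Models and Binary Decision Diagrams

**Definition 1** *(BDD and Decision Tree).* A BDD is a rooted directed acyclic graph whose sinks are labeled by classes. Every other node compares one variable with a threshold and has one outgoing edge for each outcome. An input receives the label of the sink that it reaches. The *height* of a node is the length of a longest path from it to a sink, and the *depth* of the BDD is the height of the root. A decision tree is a BDD whose graph is a tree.

As in Kumano and Akutsu (2022), no variable order is imposed.

**Definition 2** *(Random Forest).* A random forest is a list of $T$ decision trees. It outputs a class with the most votes, with ties broken by a fixed order of the classes. Its number of nodes is the total over all trees.

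Our constructions pass through diagrams with slightly more general tests.

**Definition 3** *($p$-Bit Test).* A $p$-bit test asks whether $\ell(\mathbf x)\ge2^{p-1}$, where $\ell$ is an affine function that maps the domain into $\{0,\dots,2^p-1\}$.

Testing a Boolean variable is a 1-bit test.

### 3.2 Neural Networks

**Definition 4** *(Activation Functions).* A function $f:\mathbb R\to\mathbb R$ is piecewise linear if $\mathbb R$ can be partitioned into finitely many intervals, called pieces, on each of which $f$ is affine. Continuity is not required. Following Kumano and Akutsu (2022), $F_{pl}$ denotes the family of such functions whose slopes at $-\infty$ and $+\infty$ differ.

Thus, $\mathrm{ReLU}(u)=\max(u,0)$ and leaky ReLU belong to $F_{pl}$. The Heaviside function $[u\ge0]$ is piecewise linear but is not in $F_{pl}$.

**Definition 5** *(Neural Network).* A network of depth $L$ has $L-1$ layers of hidden nodes, called *neurons*. Each neuron applies $f$ to its *preactivation*, an affine function of the inputs and of the neurons in all earlier layers. Each class has an output node that is an affine function of the inputs and neurons. The largest output determines the class, with ties broken as in definition 2. A network is *equivalent* to a model if the two give the same class on the whole domain.

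Skip connections are thus allowed, as in the BDD simulations of Kumano and Akutsu (2022). We count neurons and place no restriction on the weights. The letter $U$ always denotes the number of neurons.

## 4 Representation of Tree Models and BDDs by Neural Networks

We describe the constructions for ReLU. They apply to every $f\in F_{pl}$ with the same depth and twice as many neurons. Indeed, if $f$ has slopes $c$ at $+\infty$ and $c'$ at $-\infty$, then on any finite set of values $u$,

$$f(2\Lambda u)-f(\Lambda u)-c'\Lambda u=(c-c')\Lambda\,\mathrm{ReLU}(u)\tag{4.1}$$

for all sufficiently large $\Lambda$.

### 4.1 Reading One Table

Call a value *available* if it is an affine function of the inputs and the neurons constructed so far. Affine combinations of available values cost nothing. Available values are bounded because the domain is finite.

**Lemma 1.** *The following can be computed from available values.*

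*(a) The bits $[u\ge v]$ and $[u=v]$, for integers $u,v$, with $O(1)$ neurons.*

*(b) The product $su$, for a bit $s$ and a number $u$, with one neuron.*

*(c) The remainder $u\bmod q$ and the binary digits of $\lfloor u/q\rfloor$, for a constant integer $q\ge1$ and an integer $0\le u<2^hq$, with $O(h)$ neurons.*

**Proof.** For part a, use $[u\ge v]=\mathrm{ReLU}(u-v+1)-\mathrm{ReLU}(u-v)$ and $[u=v]=[u\ge v]-[u\ge v+1]$. For part b, take a constant $K\ge\max|u|$ and use $su=\mathrm{ReLU}(u+2Ks-K)-Ks$. For part c, let $e=h-1,\dots,0$ in turn, compute the digit $s_e=[u\ge2^eq]$, and replace $u$ by $u-2^eqs_e$. □

A *table* is a list $A[0],\dots,A[M-1]$ of available values. To *read* it at an available integer address $a$ is to compute $A[a]$, which we define to be 0 if $a$ is out of range.

**Lemma 2.** *A table of $M\ge1$ constants can be read with $O(\sqrt M)$ neurons. A table of $M\ge1$ available integers in $[0,2^p)$ can be read with $O(\sqrt{Mp}+p)$ neurons.*

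**Proof.** Pad the table with zeros, and cut it into $\lceil M/m\rceil$ rows of length $m$. With $O(M/m+m)$ neurons, compute the row and column indicators

$$s_r=[rm\le a<(r+1)m],\qquad t_j=\Big[a-\sum_r rms_r=j\Big]\quad(0\le j<m).$$

If the entries are constants, then $B_j=\sum_r s_rA[rm+j]$ is already available, and $A[a]=\sum_jt_jB_j$ costs $m$ more neurons. Take $m=\lceil\sqrt M\rceil$.

In the second case, the numbers $P_r=\sum_j2^{pj}A[rm+j]$ are available. Compute $\sum_rs_rP_r$, and extract its $pm$ digits by lemma 1c with $q=1$. This makes every $B_j$ available, and we finish as before. The cost is $O(M/m+pm)$. Take $m=\lceil\sqrt{M/p}\rceil$. □

### 4.2 BDDs and Decision Trees

**Theorem 1.** *Every BDD with $n$ nodes and depth $D\ge1$ has an equivalent ReLU network with $O(\sqrt{nD})$ neurons.*

**Proof.** Number the nodes $0,\dots,n-1$ in order of increasing height, keeping sinks of the same class consecutive. For an internal node $v$, let $\ell_v$ be the affine function in its test. Let $\delta_0(v)$ and $\delta_1(v)$ be the amounts by which the node number decreases when the test fails and succeeds, respectively.

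The network maintains the number $u$ of the current node, starting at the root. It works in stages $j=D,\dots,1$, and before stage $j$ the current node has height at most $j$. Suppose that there are $n_j$ nodes of height $j$ and that they have $p_j$-bit tests. Form three tables listing $\ell_v(\mathbf x)$, $\delta_0(v)$, and $\delta_1(v)$ for these nodes. Read them at the address obtained by subtracting from $u$ the first node number of height $j$. With the results $\ell,\delta_0,\delta_1$, set

$$u\leftarrow u-\delta_0-[\ell\ge2^{p_j-1}]\,(\delta_1-\delta_0).\tag{4.2}$$

If the current node has height $j$, this follows the correct edge. Otherwise, all three results are 0 and $u$ is unchanged. After the last stage, $u$ is a sink, and the indicator of each class is an interval test on $u$.

The second and third tables consist of constants. By lemma 2, the number of neurons is

$$O\Big(\sum_{j=1}^D\big(\sqrt{n_jp_j}+p_j\big)\Big).\tag{4.3}$$

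Here $p_j=1$ and $n_j\ge1$, so the Cauchy–Schwarz inequality gives $O(\sqrt{nD})$. □

For trees, the dependence on the depth can be removed by the usual separator argument (Spira, 1971).

**Lemma 3.** *A decision tree with $s$ leaves is equivalent to a tree of depth at most $\log_{3/2}s$ that has at most $(2/3)^js$ nodes of height $j$, each with a $(j+1)$-bit test when $j\ge1$.*

**Proof.** For $s=1$, there is nothing to do. Otherwise, start at the root and move to a child with the most leaves until reaching a node $v$ with at most $2s/3$ leaves below it. Then $v$ has more than $s/3$ leaves below it. Let $e(\mathbf x)$ be the number of conditions on the path to $v$ that $\mathbf x$ violates. Since the features are Boolean, $e$ is affine, and $0\le e\le s-1$.

The new root tests whether $e(\mathbf x)=0$. If so, continue recursively with the subtree at $v$. If not, continue with the tree obtained by deleting that subtree and replacing the parent of $v$ by the sibling of $v$. The two trees have $s$ leaves together, and each has at most $2s/3$.

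Consequently, a node of height $j$ in the resulting tree has between $(3/2)^j$ and $2^j$ leaves below it. Nodes of equal height have disjoint sets of leaves, which gives the bounds on their number and on the depth. At a node of height $j$, we have $e<2^j$, so $\ell=2^j-e$ expresses its test as a $(j+1)$-bit test. □

**Theorem 2.** *Every decision tree with $n$ nodes has an equivalent ReLU network with $O(\sqrt n)$ neurons.*

**Proof.** Apply equation 4.3 to the tree of lemma 3, with $n_j\le(2/3)^jn$ and $p_j=j+1$. The sum is $O(\sqrt n+\log^2n)=O(\sqrt n)$. □

### 4.3 Reading Many Tables Together

Lemma 2 extracts a whole row of digits in order to use one entry. We now show how to build a single number whose digits answer many unrelated requests. We first need the standard method of routing by sorting (Nassimi & Sahni, 1981). In a ReLU network, its cost does not depend on the length of the numbers being moved.

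**Lemma 4.** *Given available values $P_0,\dots,P_{g-1}$ and available addresses $c_0,\dots,c_{g-1}\in\{0,\dots,g-1\}$, all the values $P_{c_r}$ can be computed with $O(g\log(2g))$ neurons.*

**Proof.** Make a data record with key $2j$ and content $P_j$ for each $j$. Make a request record with key $2c_r+1$ and content 0 for each $r$. Every record also carries its original position and a bit saying whether it is a request.

Sort the records by key with a sorting network of $O(g\log(2g))$ comparators (Ajtai, Komlós, & Szemerédi, 1983). A comparator computes a comparison bit $s$ and replaces each pair of fields $u,u'$ by $u+s(u'-u)$ and $u'-s(u'-u)$. It therefore costs $O(1)$ neurons.

The requests for $P_j$ now immediately follow its data record. From left to right, add to each content the product of its request bit and the updated content of its predecessor. Finally, sort by original position. □

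**Lemma 5.** *Consider $T$ tables with $M$ entries in total, all of which are available integers in $[0,2^\lambda)$, where $\lambda\ge1$. For every integer $1\le g\le2^\lambda$, the tables can be read at one address each with*

$$O\big((M/g+g+T)\lambda\big)\tag{4.4}$$

*neurons in $O(g\lambda)$ layers.*

**Proof.** Pad with zeros and cut every table into rows of length $g$. There are at most $M/g+T$ rows. For a row starting at position $o$ of a table with address $a$, compute $s=[o\le a<o+g]$ and $c=s(a-o)$. It suffices to obtain entry $c$ of every row, since we can then multiply it by $s$ and sum over the rows of each table. These steps cost $O(1)$ neurons per row.

Group the rows into at most $M/g^2+T/g+1$ squares of $g$ rows each, adding zero rows with $c=0$ if necessary. A square may contain rows of many tables. We show that one square costs $O(g\lambda)$ neurons. Since the squares can be handled in parallel, this proves both bounds.

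Let the square be $(A[r,j])_{0\le r,j<g}$, and let $c_r$ be the column requested in row $r$. By Chebyshev's estimate, there are distinct primes $q_0,\dots,q_{g-1}$ between $2^\lambda$ and $2^{O(\lambda)}$. Let $q$ be their product. By the Chinese remainder theorem, there are constants $0\le E_r<q$ such that

$$E_r\equiv1\pmod{q_r},\qquad E_r\equiv0\pmod{q_{r'}}\quad(r'\ne r).$$

The column values $P_j=\sum_rE_rA[r,j]$ are available. Compute all $P_{c_r}$ by lemma 4, with $O(g\lambda)$ neurons. Then $Y=\sum_rE_rP_{c_r}$ is available, and for every $r$,

$$Y\equiv P_{c_r}\equiv A[r,c_r]\pmod{q_r}.\tag{4.5}$$

Since $0\le Y<g^2q^22^\lambda$, the number $Y$ has $h=O(g\lambda)$ binary digits $y_0,\dots,y_{h-1}$. Extract them once, by lemma 1c. For each $r$, the value

$$Z_r=\sum_{e<h}(2^e\bmod q_r)\,y_e\tag{4.6}$$

is now available. It is congruent to $Y$ modulo $q_r$ and satisfies $0\le Z_r<hq_r$. Lemma 1c therefore computes $Z_r\bmod q_r$ with $O(\log h)=O(\lambda)$ neurons. Because $A[r,c_r]<q_r$, this remainder is $A[r,c_r]$. □

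For example, take two rows of bits and the primes 2 and 3. Then $P_j=3A[0,j]+4A[1,j]$, and $Y=3P_{c_0}+4P_{c_1}$ has remainder $A[0,c_0]$ modulo 2 and $A[1,c_1]$ modulo 3.

### 4.4 Random Forests

**Theorem 3.** *Every random forest with $T$ trees and $n\ge2$ nodes has an equivalent ReLU network with*

$$O(\sqrt n\log n+T\log^2n)\tag{4.7}$$

*neurons. For every $L\ge3$, it also has one of depth at most $L$ with*

$$O\Big(\frac{n\log^3n}{L}+\sqrt n\log n+T\log^2n\Big)\tag{4.8}$$

*neurons.*

**Proof.** Apply lemma 3 to every tree. The new trees have depth $O(\log n)$, and together they have $n_j\le(2/3)^jn$ nodes of height $j$.

Run the simulation in the proof of theorem 1 on all trees at once. In stage $j$, each of the three reads involves $T$ tables, some possibly empty, with $n_j$ entries in total. For a suitable $\lambda=O(\log n)$ with $2^\lambda\ge n$, all entries are integers in $[0,2^\lambda)$. Perform these reads by lemma 5 with a parameter $g_j$. At the end, sum the class indicators over the trees, so that the output nodes give the exact vote counts. The number of neurons is

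$$O\Big(\log n\sum_j\big(n_j/g_j+g_j+T\big)\Big).\tag{4.9}$$

Since $\sum_j\sqrt{n_j}=O(\sqrt n)$, the choice $g_j=\lceil\sqrt{n_j}\rceil$ proves equation 4.7.

Next, take $g_j=\min(g,\lceil\sqrt{n_j}\rceil)$ for an integer $g\ge1$. This adds $O((n/g)\log n)$ to the bound and gives depth at most $cg\log^2n$ for a constant $c$. If $L\ge c\log^2n$, take $g=\lfloor L/(c\log^2n)\rfloor$. Otherwise, equation 4.8 is met by the depth-3 network with $O(n)$ neurons of Kumano and Akutsu (2022, theorem 2). □

Boolean features were needed only in lemma 3. Trees that are already shallow can have numerical features.

**Theorem 4.** *Let the domain be $\{0,\dots,2^p-1\}^d$. Every random forest with $n$ nodes and $T$ trees of depth at most $D$ has an equivalent ReLU network with $O((\sqrt{nD}+TD)(p+\log n))$ neurons.*

**Proof.** Up to exchanging the outgoing edges, every test has the form $x_i\ge a$ with an integer $0\le a\le2^p$. This is a $(p+1)$-bit test with $\ell=x_i-a+2^p$. Repeat the preceding proof on the original trees with $\lambda=p+1+\lceil\log n\rceil$ and $g_j=\lceil\sqrt{n_j}\rceil$, and use $\sum_j\sqrt{n_j}\le\sqrt{nD}$. □

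For logarithmic $p$ and $D$, this is again $\sqrt n+T$ up to logarithmic factors.

## 5 Lower Bound for Random Forests

From now on, the classes are 0 and 1, and $f$ is any fixed piecewise linear function. Constants may depend on $f$. We use the standard fact that $H$ half-spaces in $\mathbb R^m$, each open or closed, give at most $(H+1)^m$ membership patterns.

### 5.1 Neural Networks and Protocols

Split the input into two parts, $\mathbf x$ held by Alice and $\mathbf y$ held by Bob. For a network with $U$ neurons, let $\pi(\mathbf x)\in\mathbb R^{U+1}$ list the direct contributions of $\mathbf x$ to the $U$ preactivations and to the difference of the two outputs. The network depends on $\mathbf x$ only through $\pi(\mathbf x)$. We may assume $U\ge2$ by adding idle neurons.

**Lemma 6.** *The class given by the network is computed by a binary tree of depth $O(U)$ whose nodes ask whether $\alpha(\pi(\mathbf x))>\beta(\mathbf y)$. Here $\alpha$ is linear, $\alpha$ and $\beta$ depend on the node, and the two sides are unequal on every input.*

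**Proof.** Process the neurons in order. Once we know the pieces containing all earlier preactivations, the next preactivation has the form $\alpha(\pi(\mathbf x))-\beta(\mathbf y)$. Its piece is found by $O(1)$ strict or weak comparisons with constants. One last comparison gives the class. Since the domain is finite, a small shift of each constant removes all ties without changing any answer. □

The next lemma is an average-case form of the halving argument of Gröger and Turán (1991).

**Lemma 7.** *There is a deterministic protocol of $O(U)$ steps that outputs the class on at least 99% of the inputs and reports failure on the rest. In each step, Alice says whether $\pi(\mathbf x)$ lies in a half-space determined by the earlier steps, and Bob sends one bit.*

**Proof.** Let the input be uniform, and simulate the tree of lemma 6. Given the steps so far, the input is uniform on a product set, so the two numbers $a=\alpha(\pi(\mathbf x))$ and $b=\beta(\mathbf y)$ being compared are independent. Choose medians of $a$ and $b$ among their attained values. These medians differ. Let $\theta$ be their midpoint.

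Alice sends $[a>\theta]$, and Bob sends $[b>\theta]$. With probability at least $1/4$, the bits differ, which settles the comparison. Otherwise, the players repeat with the new product set. The expected total number of steps is at most four times the depth of the tree. Stop after 100 times that bound, and apply Markov's inequality. □

### 5.2 Lower Bound on the Number of Neurons

**Theorem 5.** *For every odd $T$ and every $n\ge18T$, there is a random forest with $T$ trees and at most $n$ nodes such that every equivalent network of depth $L$ has*

$$\Omega\Big(\frac n{L\log n}+\sqrt n+T\Big)\tag{5.1}$$

*neurons. With the Heaviside activation, $\Omega(n/\log n)$ neurons are needed at any depth.*

**Proof.** Let $M$ be the power of two with $n/16<M\le n/8$. We use two forests.

The first computes the multiplexer $x_{\mathbf y}$, where $\mathbf x\in\{0,1\}^M$ and $\mathbf y$ is a binary address. It consists of one tree with $4M-1$ nodes and $T-1$ single leaves whose votes cancel. The second consists of $T$ trees with seven nodes each, computing $x_i\oplus y_i$ for $\mathbf x,\mathbf y\in\{0,1\}^T$.

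Join the $i$th trees of the two forests under a root that tests one common new variable. The result has at most $9T+4M\le n$ nodes. Fixing the new variable recovers either forest, so we may treat them separately. We may also assume $U\le n$.

For the first forest, the list of outputs over the $M$ addresses takes all $2^M$ values as $\mathbf x$ varies. By lemma 6, this list is determined by the membership of $\pi(\mathbf x)$ in $M2^{O(U)}$ half-spaces. Hence, $M=O(U^2+U\log M)$, and $U=\Omega(\sqrt n)$.

We can also count layer by layer. Fix the pieces of all earlier neurons for all $M$ addresses. Then the pieces in the next layer, or the classes if it is the output layer, are determined by $O(UM)$ half-spaces. Hence, $2^M\le O(UM)^{(U+1)L}$, and $U=\Omega(n/(L\log n))$.

For the Heaviside activation, count neuron by neuron. With earlier values fixed for all addresses, the next neuron compares a single coordinate of $\pi(\mathbf x)$ with $M$ constants. The same holds for the final decision. Hence, $2^M\le(M+1)^{U+1}$.

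For the second forest, lemma 7 gives sets $X,Y\subseteq\{0,1\}^T$ such that $X\times Y$ has density $2^{-O(U)}$ and the class is constant on it. After complementing the vectors of $Y$ if necessary, all Hamming distances between $X$ and $Y$ exceed $T/2$. Let $\varphi$ be the distance from a uniform vector to $X$. By the bounded differences inequality (McDiarmid, 1989), a deviation of $\varphi$ from its mean by at least $T/4$ in a given direction has probability at most $e^{-T/8}$. If the mean is at least $T/4$, this bounds the density of $X$. Otherwise, it bounds the density of $Y$. Hence, $U=\Omega(T)$. □

Thus, both bounds of theorem 3 are optimal up to logarithmic factors. So is the known linear bound, provided that the depth is constant or the activation is the Heaviside function.

## 6 Lower Bound for Binary Decision Diagrams

Lemma 5 needs all addresses in advance, whereas each address in a BDD depends on the previous answer. We show that no network can avoid the resulting cost. The proof turns a small network into a short protocol with few rounds and then exhibits a BDD that has no such protocol.

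### 6.1 Protocols with Few Rounds

A *round* is one message of any length from one player to the other.

**Lemma 8.** *For every network with $U$ neurons and every integer $\rho\ge1$, there is a deterministic protocol that outputs the class on at least 99% of the inputs, has at most $2\rho$ rounds, and always sends*

$$O(U^2/\rho+U\log U)\tag{6.1}$$

*bits in total.*

**Proof.** Let $c=O(U)$ bound the number of steps in lemma 7. Divide that protocol into phases of $t=\lceil c/\rho\rceil$ steps. There are at most $\min(\rho,c)$ phases. At the start of a phase, fewer than $4^t$ half-spaces can be asked about during it. Alice sends the answers for all of them. Bob can then work out the entire phase, and he sends its record to Alice.

These messages are long, but few transcripts can occur. A transcript is determined by a leaf of the original protocol together with Alice's answers. Once the leaf is fixed, her answers concern a fixed list of at most $c4^t$ half-spaces, all in the same space $\mathbb R^{U+1}$. The number $\nu$ of transcripts that occur therefore satisfies

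$$\nu\le4^c\,(c4^t+1)^{U+1},\qquad\text{so}\qquad\log\nu=O(U^2/\rho+U\log U).\tag{6.2}$$

It remains to encode the messages. For a partial transcript $\sigma$, let $\nu(\sigma)$ count its completions that occur. Encode the message leading from $\sigma$ to $\sigma'$ with $\lceil\log(\nu(\sigma)/\nu(\sigma'))\rceil+1$ bits. A prefix code with these lengths exists by Kraft's inequality. Along any transcript, the logarithms telescope, so at most $\log\nu+4c$ bits are sent. □

### 6.2 A Function That Needs Many Rounds

Let $W=2^w$ with $w\ge1$. A *butterfly* has $w$ levels and acts on the set of positions $\{0,1\}^w$. Its $h$th level has one *switch* for each pair of positions that differ only in coordinate $h$. Each switch holds two input bits, a *control* and a *label*. A token passing through level $h$ visits the switch containing its position, and its $h$th coordinate is flipped if the control is 1.

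For any setting of the controls, each level permutes the positions. Moreover, exactly one route through a butterfly joins a given entry position to a given exit position.

Place $k$ butterflies in series, and start a token at $0^w$. Let $F_{k,W}$ be the parity of the labels of the switches that it visits. This is a function of $N=kwW$ bits.

A *parallel decision tree* queries a set of input bits in each round, choosing the set from the answers in earlier rounds.

**Lemma 9.** *A deterministic parallel decision tree with $r\le k/2$ rounds and at most $Q\le kW/32$ queries in total agrees with $F_{k,W}$ on at most $3/4$ of the inputs.*

**Proof.** Let the input be uniform, and let a query reveal both bits of its switch. Let $K_t$ be the set of switches queried in the first $t$ rounds, so that $K_0=\emptyset$ and $|K_r|\le Q$.

For the analysis, we expose the input in stages $t=0,\dots,r$ and mark a butterfly $i_t$ in each stage. In stage 0, nothing is exposed and $i_0=1$. In stage $t\ge1$, first expose the switches of $K_t$ and of butterfly $i_{t-1}$. Then *examine* the butterflies $j=i_{t-1}+1,\dots,k$ in turn, as follows.

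1. Call $j$ *clean* if the token's route through it avoids $K_t$. Let $\gamma_j$ be the probability of this event, given everything exposed so far.
2. Expose whether $j$ is clean. If it is clean and $\gamma_j\ge1/2$, set $i_t=j$ and end the stage.
3. Otherwise, *skip* $j$: expose all its switches and proceed to $j+1$.

If no butterfly is left to examine, the whole process stops, and we say that it *runs out*.

Suppose that stage $t$ ends with $i_t=i$. The exposed information consists exactly of the values of the switches in $K_t$, the values of all switches before butterfly $i$, and the fact that the route through $i$ avoids $K_t$. All other outcomes of the process so far are functions of these values. The last fact constrains only the controls of butterfly $i$.

Before we condition on that fact, each route from the known entry position that avoids $K_t$ has probability $1/W$. The fact has probability at least $1/2$, so after conditioning, each exit position has probability at most $2/W$. The controls in later butterflies are conditionally independent of the exit position, and each level permutes the positions. Therefore, given the information at the end of stage $t$,

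$$\Pr[\text{the token visits }e]\le4/W\tag{6.3}$$

for every switch $e$ after butterfly $i_t$.

Call a switch *lucky* if the token visits it and, for some completed stage $t<r$, it belongs to $K_{t+1}\setminus K_t$ and lies after butterfly $i_t$. The set $K_{t+1}$ is determined at the end of stage $t$. By equation 6.3, the expected number of lucky switches is at most $4Q/W$.

A butterfly is examined at most once, and at that time it lies after all marked butterflies. Thus, if it is not clean, it contains a lucky switch. When $j$ is examined, the probability of skipping it is $1-\gamma_j$ if $\gamma_j\ge1/2$, and 1 otherwise. In both cases, it is at most $2(1-\gamma_j)$, twice the probability that $j$ is not clean. The expected number of skipped butterflies is therefore at most $8Q/W\le k/4$.

If the process runs out, at most $r$ butterflies were marked, and so at least $k/2$ were skipped. By Markov's inequality, this has probability at most $1/2$.

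If it does not run out, the token visits a switch of butterfly $i_r$ whose label is unexposed. Given the exposed information and all controls, $F_{k,W}$ is then a uniform bit, while the output of the tree is fixed. Hence, the tree errs with probability at least $1/4$. □

### 6.3 Lower Bound on the Number of Neurons

For $\mathbf x,\mathbf y\in(\{0,1\}^b)^N$, let $G(\mathbf x,\mathbf y)\in\{0,1\}^N$ list the inner products modulo 2 of corresponding blocks. The inner product has discrepancy at most $2^{-b/2}$, so the following is a special case of a known theorem.

**Theorem 6** *(Chattopadhyay et al., 2021; theorem 5.1 in the arXiv version). There is a constant $c_0\ge2$ such that the following holds for $N\ge2$ and $b\ge c_0\log N$. Consider a protocol on $(\mathbf x,\mathbf y)$ with $r$ rounds and $B\le2bN$ bits. There is a randomized parallel decision tree with $r$ rounds and $O(B/b+1)$ queries whose output, on every $\mathbf z\in\{0,1\}^N$, is within total variation distance $2^{-\Omega(b)}$ of the transcript of the protocol on a uniform element of $G^{-1}(\mathbf z)$.*

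**Theorem 7.** *For all sufficiently large $n$ and all $D$ with $\log n\le D\le n$, there is a BDD with at most $n$ nodes and depth at most $D$ such that every equivalent network, of any depth, has*

$$\Omega\big(\sqrt{nD}/\log^{3/2}n\big)\tag{6.4}$$

*neurons.*

**Proof.** Let $c_1$ be a sufficiently large constant. If $D<c_1\log^2n$, use the multiplexer tree from theorem 5. It has depth at most $\log n$ and needs $\Omega(\sqrt n)=\Omega(\sqrt{nD}/\log n)$ neurons. Assume from now on that $D\ge c_1\log^2n$.

Put $b=\lceil c_0\log n\rceil$, and consider $F_{k,W}\circ G$. A BDD computes this function by keeping the current level, the position of the token, and the parity so far. From each such state, it evaluates two inner products with $O(b)$ nodes and depth $4b$. It thus has depth at most $4kwb$ and at most $c_2kwbW$ nodes, for a constant $c_2\ge1$.

Let $W$ be the least power of two with $W\ge2n/D$, and let $k=\lfloor D/(4c_2wb)\rfloor$. Since $W<4n/D$, the BDD has at most $n$ nodes and depth at most $D$, and $N\le n$. By the choice of $c_1$, we may assume that $k$ exceeds any given constant. In particular,

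$$k\sqrt W=\Theta\big(\sqrt{nD}/(wb)\big).\tag{6.5}$$

Take an equivalent network with $U$ neurons. Lemma 8 with $\rho=\lfloor k/4\rfloor$ gives a protocol with at most $k/2$ rounds and $B=O(U^2/k+U\log U)$ bits that is correct on 99% of the inputs.

We claim that $B=\Omega(bkW)$. This is clear if $B>2bN$, so suppose otherwise and apply theorem 6. Each inner product equals 1 with probability $1/2-2^{-b-1}$. Hence, choosing $\mathbf z$ uniformly and then a uniform element of $G^{-1}(\mathbf z)$ gives a distribution within $N2^{-b}$ of uniform. Let the parallel decision tree return the answer in its simulated transcript, or 0 if there is none. On a uniform $\mathbf z$, it computes $F_{k,W}$ with probability at least

$$0.99-N2^{-b}-2^{-\Omega(b)}>3/4.$$

Some fixing of its random choices does as well. By lemma 9, its query bound $O(B/b+1)$ exceeds $kW/32$. Since $k$ is large, the claim follows.

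We have shown that

$$U^2/k+U\log U=\Omega(bkW).\tag{6.6}$$

If the first term is the larger, then $U=\Omega(k\sqrt{bW})$. If the second is the larger, then $U=\Omega(kW)$, because $U\le kW\le n$ implies $\log U\le b$. By equation 6.5,

$$U=\Omega\Big(\sqrt{nD}\,\min\Big\{\frac1{w\sqrt b},\frac{\sqrt W}{wb}\Big\}\Big).$$

Since $w,b=O(\log n)$ and $\sqrt W/w=\Omega(1)$, this proves equation 6.4. □

## 7 Conclusion

Up to logarithmic factors, a forest with $n$ nodes and $T$ trees on Boolean features costs $\sqrt n+T$ ReLU neurons in the worst case, and a BDD with $n$ nodes and depth $D$ costs $\sqrt{nD}$. A network can share the work of tests made side by side, but in general it cannot share the work of tests made one after another.

The results also show when the linear translation of forests is nearly the best possible: for constant depth, and for the Heaviside activation at any depth. With ReLU, depth gives a nearly quadratic saving for forests of up to about $\sqrt n$ trees. Thus, forests exhibit a form of depth efficiency even though depth 3 always suffices to represent them.

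Our constructions concern representational power rather than practical compression. They rely on exact arithmetic with integers of about $\sqrt n\log n$ bits, and they need not reduce the number of connections. We have not determined the exact logarithmic factors for forests and BDDs. It also remains open how many neurons are needed without skip connections, or with smooth sigmoidal activations.
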